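# Throughput Optimal Forwarding and Caching in Named Data Networks Whose Caches Must Fetch Their Contents

Claude

*Autonomous unpublished manuscript*

## Abstract

The VIP algorithm of Yeh et al. for Named Data Networking (NDN) is throughput optimal in a virtual plane, where a node can cache any object instantly and returning data never queues. We remove both idealizations. In our model, a cache is filled only by Data Packets that reach it over the links, and every Data Packet in transit occupies a buffer. We assume equal object sizes, integer capacities, i.i.d. requests with a bounded second moment, and no collapsing of Interest Packets. We show that the entire VIP stability region remains achievable. For $K$ objects and a known relative capacity slack $\epsilon$, a distributed algorithm attains mean backlog $O(K/\epsilon)$, keeps only $O(1/\epsilon)$ Data Packets in the network, and changes cache contents at rate $O(\epsilon)$. An unknown slack can be learned through rare network-wide exchanges. The constants depend only on the graph and the moment bound. They are exponential in the path length in general, and polynomial for a variant when $K\ge1/\epsilon$. A four-node network shows that the backlog and buffer orders are optimal in this model, and that the replacement rate is optimal among policies with this backlog. We also obtain a utility-delay tradeoff of worst-case optimal order for congestion control.

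## I. Introduction

Information-centric networks treat storage as a network resource, alongside bandwidth. In Named Data Networking (NDN) [1], a user asks for content by sending an *Interest Packet* that names it. The content source, or any router that has cached the content, replies with a *Data Packet*, which retraces the path of the Interest. The demand that such a network can carry therefore depends jointly on forwarding and caching.

Yeh, Ho, Cui, Liu, Burd and Leong [2], [3] introduced the *Virtual Interest Packet* (VIP) framework for this joint problem. They characterized a stability region $\Lambda$. Their main result [3, Theorem 2] is that backpressure forwarding [4] with max-weight caching stabilizes the VIP queues throughout the interior of $\Lambda$.

That theorem concerns a *virtual plane*, in which every node has immediate and free access to every object, and a request is complete once it reaches a copy. The authors point out that their optimal caching rule oscillates and is hard to implement. For the *actual plane*, which carries the real packets, they propose a second algorithm and evaluate it by simulation.

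Two obstacles separate the planes. First, achieving $\Lambda$ can require a cache to rotate among objects forever, and each rotation uses links that may be almost saturated. An object must therefore stay cached for a long time. Second, a cache that dwells on one object sends a long burst toward the users of that object, and the burst must be buffered. A solution whose buffers hold more packets than there are objects would defeat the purpose of limiting the caches.

We overcome both obstacles. Suppose that $(1+\epsilon)\boldsymbol\lambda\in\Lambda$, where $\boldsymbol\lambda$ is the vector of request rates. Our algorithm has mean backlog $O(K/\epsilon)$, counting each request until its data is delivered. Its buffers hold $O(1/\epsilon)$ Data Packets, regardless of the number $K$ of objects, and it admits $O(\epsilon)$ objects into caches per slot. We prove matching worst-case lower bounds. In particular, no fixed buffer size supports the whole interior of $\Lambda$ in every network. As in the actual-plane interpretation of the theorem in [3], Interests are not collapsed, and objects have equal size. Section II gives the remaining assumptions.

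Section III describes our virtual plane. Section IV maps it to the actual plane and states the main theorem. Lower bounds are in Section V, and congestion control is treated in Section VI. The proofs are in the appendices.

Later work on the VIP framework has added bias functions [5], scaled VIP counts [6], and multiple cache tiers with replacement costs [7]. The guarantees of these papers are for the virtual plane, and [7] discusses the gap between the planes explicitly. Throughput optimal caching in a single-hop network is studied in [8]. Cai et al. [9] allow cache replacement in a multi-hop network, but the downloads use a separate backhaul and consume none of the modeled link capacity. Wang et al. [10] obtain throughput optimality under reconfiguration delays. There, a reconfiguration suspends a resource without generating traffic, and queues are unbounded. Near-optimal throughput with finite internal buffers is achieved in [11], [12] for networks without caches. We know of no earlier guarantee for all of $\Lambda$ that accounts for the traffic needed to fill the caches.

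Several of our tools are known. Shortest-path routing on virtual link queues appears in [13], [14]. Nearest-to-origin scheduling is due to Gamarnik [15] and is combined with virtual queues in [14]. We also use McNaughton's wrap-around rule [16], the Steinitz lemma [17], whose use in scheduling is classical [18], and the drift-plus-penalty method [19]. Our contributions are a virtual plane whose decisions can be rearranged into a physically feasible schedule, the rearrangement itself, and the lower bounds.

## II. Network Model

The network is a connected directed graph $(\mathcal N,\mathcal L)$ with $N\ge2$ nodes and $L$ links, and each link has a reverse link. There is a set $\mathcal K$ of $K$ objects of equal size. One Data Packet carries one object.

For $e\in\mathcal L$, let the integer $C_e\ge1$ be the capacity of the *reverse* of $e$, in Data Packets per slot. We say that a Data Packet uses $e$ when it crosses this reverse link. Node $n$ can cache $c_n\ge0$ objects and can produce $r_n\ge1$ copies of each cached object per slot. Both numbers are integers.

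Object $k$ is stored permanently at $src(k)$. Its Interests may use a link set $\mathcal L^k$, which contains a path from every node to $src(k)$ and no link leaving $src(k)$. Let $H\le N-1$ be the largest length of a simple path in any $\mathcal L^k$.

Let $A_n^k(t)$ be the number of requests for $k$ that arrive at $n$ in slot $t=0,1,\dots$, and let $\lambda_n^k$ be its mean. Requests made at $src(k)$ are met at once and are ignored. The vectors $\mathbf A(t)$ are i.i.d. over time, and their entries may be dependent. Writing $|\cdot|$ for the sum of entries, we assume
$$\mathbb E|\mathbf A(t)|^2\le a^2$$
for a known integer $a\ge1$.

The actual plane obeys four rules.

1. **Interests.** Each request creates one Interest. A node may also issue Interests of its own, called *fetches*, to fill its cache. Interests move at most one hop per slot, may wait at any node, and use no link capacity. They are not collapsed.
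2. **Production.** An Interest for $k$ is answered by one Data Packet. It is produced either by $src(k)$, or by a node $n$ that currently caches $k$, subject to the limit $r_n$.
3. **Return.** A Data Packet serves only the Interest that it answers. It retraces that Interest's path, at most one hop per slot, and waits in *buffers* between hops. At most $C_e$ Data Packets use $e$ in a slot.
4. **Admission.** Caches start empty. A node can admit $k$ to its cache only by copying a Data Packet for $k$ that it received over a link and still holds. Each reception permits at most one admission.

Within a slot, caches are updated first, then Data Packets are produced, then packets cross links, and finally new requests arrive. Control messages have negligible size. We allow $2N$ rounds of control messages between neighbors per slot, whereas the algorithm of [3] uses one.

We measure three quantities:

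- $U(t)$, the number of requests still waiting for their data at the start of slot $t$;
- $D(t)$, the total number of Data Packets in buffers just after production in slot $t$, including fetched packets that await admission;
- $I(t)$, the number of admissions before slot $t$.

Following [3], the network is *stable* if, almost surely, $\limsup_{t\to\infty} \frac1t\sum_{\tau<t}\mathbf 1[U(\tau)>\xi]$ tends to zero as $\xi\to\infty$.

The VIP stability region $\Lambda$ of [3, Theorem 1] consists of the $\boldsymbol\lambda\ge0$ for which there are $f_e^k\ge0$, supported on $\mathcal L^k$, and $x_n^k\in[0,1]$ such that
$$
\sum_k f_e^k\le C_e,\qquad \sum_k x_n^k\le c_n,\qquad
\lambda_n^k\le\sum_v f_{nv}^k-\sum_u f_{un}^k+r_nx_n^k\quad(n\ne src(k)).\tag{1}
$$
In [3], $(x_n^k)_k$ is written as a mixture of cache configurations. This is equivalent, because its constraints define a polytope with 0/1 vertices.

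## III. Routes, Potentials and the Virtual Plane

A *route* for object $k$ is a simple path in $\mathcal L^k$, possibly of length zero, from a requesting node to a serving node. It is a *source route* if it ends at $src(k)$, and a *cache route* otherwise. A *route flow* assigns a rate $y_p\ge0$ to each route $p$. Let $y_n^k$ denote the total rate of the cache routes for $k$ that end at $n$.

**Lemma 1.** *A vector $\boldsymbol\lambda$ lies in $\Lambda$ if and only if some route flow sends $\lambda_u^k$ from each node $u$ for each object $k$, and satisfies*
$$
\sum_{p\ni e}y_p\le C_e,\qquad y_n^k\le r_n,\qquad \sum_k y_n^k\le c_nr_n.\tag{2}
$$

*Proof.* See Appendix A.

Define
$$
\rho=2a,\qquad \Gamma=N\rho(\rho+1),\qquad B=\tfrac12(L+2)\Gamma^2 .
$$
Our algorithms replace each of $C_e$, $c_n$ and $r_n$ by its minimum with $\rho$. A route flow of total rate at most $\rho$ that satisfies (2) still satisfies it after this change. We use the truncated values whenever we describe or analyze the algorithms.

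There is one control parameter, an integer $m\ge8B$. It determines
$$
\delta=2N\rho/m,\qquad T=Km.
$$
Here $\delta$ is the rate reserved for fetches on each link, and $T$ is the length of a *frame*.

### A. VIP Dynamics

A new request waits at its entry node until it is *granted* a route. Let the VIP count $Q_n^k(t)$ be the number of ungranted requests for $k$ at $n$. Each link keeps a *price* $Z_e(t)$. All counts and prices start at zero.

Define the clipped weights
$$
w_n^k(t)=\min\{(Q_n^k(t)-\Gamma)^+,\,m\}.
$$
The *value* of a route $p$ for $k$ that starts at $u$ is $w_u^k(t)-\sum_{e\in p}Z_e(t)$. The *potential* $\psi_n^k(t)$ is the largest value of a route for $k$ that ends at $n$.

Since prices are nonnegative, the nodes can find all potentials, with maximizing routes, in $N-1$ rounds of neighbor exchanges. They start from $\psi=w$ and apply the Bellman–Ford update
$$
\psi_n^k\leftarrow\max\Big\{\psi_n^k,\ \max_{(u,n)\in\mathcal L^k}(\psi_u^k-Z_{un})\Big\}.
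$$

Let $S_n^k(t)$ be the number of requests for $k$ from node $n$ that are granted in slot $t$. Let $X_e(t)$ be the number of requests granted in slot $t$ whose routes contain $e$. Then
$$
\begin{aligned}
Q_n^k(t+1)&=Q_n^k(t)-S_n^k(t)+A_n^k(t),\\
Z_e(t+1)&=\big(Z_e(t)+X_e(t)-(C_e-\delta)\big)^+ .
\end{aligned}\tag{3}
$$

## IV. Throughput Optimal Control in the Actual Plane

The virtual plane decides which node will serve each request. Each node then reorders its work so that objects stay cached for long periods while the load on every link stays even. The reordering uses the following result.

**Steinitz lemma** (Grinberg and Sevastyanov [17]). *For any norm on $\mathbb R^d$, a finite family of vectors of norm at most 1 with sum zero can be ordered so that every partial sum has norm at most $d$.*

Such an order can be computed in polynomial time.

**Algorithm 1.** Frame $j$ consists of slots $jT,\dots,(j+1)T-1$. Ties are broken by a fixed rule.

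**Forwarding.** In every slot, each node $n$ issues the following grants.

- Among the objects with $src(k)\ne n$ and positive potential, it selects the $c_n$ with the largest $\psi_n^k$, or all of them if there are fewer. For each, it issues a *cache grant* to $r_n$ requests on a maximizing route.
- Among the objects with $src(k)=n$ and positive potential, it selects one with the largest $\psi_n^k$, if there is any. It issues a *source grant* to $\rho$ requests on a maximizing route.

Each grant is signaled back along its route, and the state is updated by (3). The granted Interests travel to $n$ and wait there.

**Caching.** At the end of frame $j$, node $n$ arranges that frame's grants in a table with $T$ rows.

1. It sorts the cache grants by object and writes them into $c_n$ columns, filling one column before starting the next. The source grants go into one additional column.
2. It cuts the table into *blocks* of consecutive rows. A cut is made after every $m$th row, and wherever the set of objects in the cache columns changes.
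3. Let $J$ be the number of blocks and $|b|$ the length of block $b$. Let $\ell_e(b)$ count the requests in $b$ whose routes contain $e$, and put $\ell_e=\sum_b\ell_e(b)$. The node orders the blocks by applying the Steinitz lemma, in the maximum norm, to the vectors
$$
\left(1-\frac{|b|J}{T},\ \Big(\frac{\ell_e(b)-|b|\,\ell_e/T}{m\Gamma/N}\Big)_{e\in\mathcal L}\right).\tag{4}
$$
4. During frame $j+2$, it answers one row of the reordered table per slot. At the start of each block, it replaces its cache contents by the objects in that block's cache columns.

**Fetching.** Put $F=4N^2\rho(L+2)$. For a block that starts in slot $t_0$, the node sends one fetch per required object along a source route, in slot $t_0-F-N$. The source answers it in slot $t_0-F$.

**Data scheduling.** Each link sends fetched packets first. It then sends user Data Packets, giving priority to those that have made the fewest hops.

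At most $\Gamma$ requests are granted in a slot, and a route has positive value only if its queue holds more than $\Gamma$ requests. Hence every grant can be filled. Appendix B verifies that the rest of the algorithm is feasible. All decisions use local state and messages between neighbors.

### A. Stability Region

**Theorem 1** (Actual-Plane Stability Region). *In the model of Section II, if some policy stabilizes the network, then $\boldsymbol\lambda\in\Lambda$. Conversely, one policy, which does not know $\boldsymbol\lambda$ or $\epsilon$, stabilizes the network whenever $(1+\epsilon)\boldsymbol\lambda\in\Lambda$ for some $\epsilon>0$.*

*Proof.* See Appendix A.

### B. Throughput Optimality

Let $\kappa=7(L+2)\Gamma L^H$.

**Theorem 2** (Throughput Optimality in the Actual Plane). *In the model of Section II, suppose that $(1+\epsilon)\boldsymbol\lambda\in\Lambda$ with $0<\epsilon\le1$, and let $m\ge8B/\epsilon$. Then Algorithm 1 satisfies*
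$$
\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E[U(\tau)]\le 4\Gamma Km+2\kappa m.\tag{5}
$$
*The same bound holds almost surely without the expectation. Moreover, for every $m\ge 8B$, every arrival sequence and every $t$,*
$$
D(t)\le\kappa m,\qquad I(t)\le 2N\rho\,t/m.\tag{6}
$$

*Proof.* See Appendix B.

With $m=\lceil8B/\epsilon\rceil$, the backlog is $O(K/\epsilon)$, the buffer occupancy is $O(1/\epsilon)$, and the admission rate is $O(\epsilon)$. The constants do not depend on $K$, the cache sizes, the read rates or the link capacities.

For comparison, [3, Theorem 2] assumes that a slack $\epsilon'$ can be added to every entry of $\boldsymbol\lambda$. Its bound on the virtual backlog contains the terms $(Kr_n)^2/\epsilon'$. That hypothesis implies ours with $\epsilon=\min\{1,\epsilon'/a\}$. For a fixed graph, fixed $a$ and $\epsilon'\le 1$, (5) gives $O(K/\epsilon')$. Thus the dependence on $K$ improves from quadratic to linear, although (5) also counts the return of the data.

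The parameter $m$ can be learned. Put $\epsilon(\boldsymbol\lambda)=\min\{1,\sup\{\epsilon:(1+\epsilon)\boldsymbol\lambda\in\Lambda\}\}$, and start with $m=8B$. At the times $2^i$, the nodes share their empirical arrival rates $\hat{\boldsymbol\lambda}$ and compute $\hat\epsilon=\epsilon(\hat{\boldsymbol\lambda})$ from (1). This step uses network-wide information. If $\hat\epsilon>0$ and $m\notin[16B/\hat\epsilon,\,64B/\hat\epsilon]$, they set $m=\lceil32B/\hat\epsilon\rceil$. They then suspend granting until all granted requests are satisfied, and restart with the new $m$ and zero prices.

**Corollary 1.** *If $\epsilon=\epsilon(\boldsymbol\lambda)>0$, then almost surely $m$ settles at a value in $[8B/\epsilon,\,72B/\epsilon]$. With this value, the time average of $U$ obeys (5), and (6) holds with time and admissions counted from the last restart.*

*Proof.* See Appendix C.

### C. Polynomial Constants

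The constant $\kappa$ is exponential in $H$. Longer frames and a different link scheduler remove this dependence, at the cost of an additive $O(m^2)$ in the backlog.

**Theorem 3.** *Under the hypotheses of Theorem 2, a variant of Algorithm 1 has mean backlog at most $Pm(K+m)$, where $P$ is a polynomial in $N$ and $a$. It also satisfies $D(t)\le Pm$ and $I(t)\le2N\rho t/m$. Hence, for $K\ge1/\epsilon$ and $m=\lceil 8B/\epsilon\rceil$, all three orders in Theorem 2 hold with polynomial constants.*

*Proof.* See Appendix D.

## V. Limits on Backlog, Buffers and Replacement

Consider the cycle $s,u_1,v,u_2,s$, with unit capacity in both directions on each edge. Node $s$ is the source of all objects, and Interests may use every link that does not leave $s$. Only $v$ has a cache, with size $c\ge1$ and read rate 2.

Let $K\ge16$ be even, and split $\mathcal K$ into halves $\mathcal K_1$ and $\mathcal K_2$. In each slot, node $u_i$ requests each object of $\mathcal K_i$ independently with probability $q\le4/K$. We may take $a=5$.

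If $q=4/((1+\epsilon)K)$, then $(1+\epsilon)\boldsymbol\lambda\in\Lambda$. To see this, send half of the demand to $s$ and half to $v$.

**Theorem 4** (Lower Bounds). *Let $0<\epsilon\le1/64$. In this network, consider any policy that obeys rules 1–4, possibly dropping requests, and that satisfies at least $4(1-\epsilon)t-o(t)$ requests in expectation by time $t$. Then $\limsup_t\mathbb E[I(t)]/t\le4\epsilon$, and the following hold.*

*(i) If $c\le K/16$ and $\limsup_t\mathbb E[I(t)]/t\le\iota$ with $0<\iota\le1/16$, then*
$$
\liminf_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E[U(\tau)]\ge\frac{K}{100\,\iota}.
$$
*In particular, the mean backlog is at least $K/(400\epsilon)$.*

*(ii) If $c=1$ and $D(t)\le b$ for all $t$, then $b\ge 1/(4\epsilon)-2$.*

*When $q=4/((1+\epsilon)K)$, every policy that drops nothing and has finite mean backlog meets the hypothesis.*

*Proof.* See Appendix E.

In this network the constants of Theorem 2 are absolute. For $c=1$, the optimal backlog is therefore $\Theta(K/\epsilon)$ and the optimal buffer size is $\Theta(1/\epsilon)$. A backlog of this order also requires admission rate $\Theta(\epsilon)$. Algorithm 1 attains all three together.

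The lower bounds apply even to centralized policies that know $\boldsymbol\lambda$. Part (ii) relies on rule 4, which prevents a buffer from serving as a second cache.

## VI. Congestion Control

When $\boldsymbol\lambda\notin\Lambda$, some requests must be refused. In this section we also assume $A_n^k(t)\le a$. Let the utilities $g_n^k$ be concave, nondecreasing and 1-Lipschitz, and put
$$
g^*=\max\Big\{\sum_{n,k}g_n^k(\alpha_n^k):\ \boldsymbol\alpha\in\Lambda,\ \boldsymbol\alpha\le\boldsymbol\lambda\Big\}.
$$
As in [3], we use the auxiliary-variable method of [19].

**Algorithm 2.** Node $n$ keeps counters $Y_n^k$, initially zero.

**Congestion control.** In slot $t$, node $n$ accepts $\alpha_n^k(t)=A_n^k(t)$ requests if $Y_n^k(t)>w_n^k(t)$, and accepts none otherwise. Refused requests are dropped. The node chooses $(\gamma_n^k(t))_k\ge0$, with sum at most $a$, to maximize
$$\sum_k\big[\tfrac m2g_n^k(\gamma_n^k)-Y_n^k(t)\gamma_n^k\big].$$
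It then sets $Y_n^k(t+1)=(Y_n^k(t)-\alpha_n^k(t)+\gamma_n^k(t))^+$.

**Forwarding and caching.** Run Algorithm 1 on the accepted requests.

Let $\bar\alpha_n^k(t)$ be the expected number of requests for $k$ from node $n$ that are satisfied before slot $t$, divided by $t$.

**Theorem 5** (Utility-Delay Tradeoff). *Under these assumptions, for any $\boldsymbol\lambda$ and any $m\ge8B$, Algorithm 2 satisfies (6). It also satisfies $U(t)\le4\Gamma Km+\kappa m$ for all $t$, and*
$$
\liminf_{t\to\infty}\sum_{n,k}g_n^k(\bar\alpha_n^k(t))\ge g^*-\frac{5B}{m}.
$$

*Proof.* See Appendix F.

This tradeoff has the optimal order in the worst case. Take the network of Section V with $c=1$, $q=4/K$ and $g_n^k(x)=x$, so that $g^*=4$. By Theorem 4, a utility gap of at most $\eta\le1/16$ forces mean backlog at least $K/(100\eta)$ and buffers of size at least $1/\eta-2$.

## VII. Conclusion

Without Interest collapsing, the VIP stability region can be achieved even when caches must fetch their contents over the links they are meant to relieve. The worst-case cost is a backlog of order $K/\epsilon$ and buffers of order $1/\epsilon$. Our constants are large, and we make no claim about performance at light load. We leave open whether both optimal orders can be achieved with polynomial constants when $K\ll1/\epsilon$.

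## Appendix A: Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Given a route flow satisfying (2), let $f$ be its link flows and put $x_n^k=y_n^k/r_n$. Then (1) holds.

Conversely, assume (1) and fix $k$. Add a sink. Give each $n\ne src(k)$ an arc to the sink carrying $r_nx_n^k$, and give $src(k)$ an arc to the sink carrying its inflow. Each $n\neq src(k)$ now has net supply at least $\lambda_n^k$. Decompose this flow into simple paths to the sink and cycles. Discard the cycles, and scale down the paths from each $n$ so that their total is $\lambda_n^k$. The result satisfies (2).

**Theorem 1.** Consider any policy, and the requests that it satisfies before slot $t$. Erasing loops from the walk of each Interest gives a route. Let $y_p$ be the number of these requests with route $p$, divided by $t$.

Rule 3 gives the first constraint in (2). Rule 2 and the cache sizes give the other two. By Lemma 1, the vector of satisfied requests, divided by $t$, lies in $\Lambda$.

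If the network is stable, then almost surely $U(t)$ is bounded along a subsequence. By the strong law of large numbers, the vector above tends to $\boldsymbol\lambda$ along that subsequence. Since $\Lambda$ is closed, $\boldsymbol\lambda\in\Lambda$.

The converse follows from Corollary 1, because a finite time average of $U$ implies stability by Markov's inequality. ∎

## Appendix B: Proof of Theorem 2

The condition $m\ge8B$ implies $\Gamma\le m/2$, $N\delta\le1/2$ and $F+N\le T$. Steps 1–4 hold for every arrival sequence.

### Step 1: Prices

If $Z_e(t)\ge m$, no route through $e$ has positive value, so $X_e(t)=0$. Since always $X_e(t)\le\Gamma$, we get $Z_e(t)\le m+\Gamma$. Summing (3) over any $x$ consecutive slots gives
$$
\sum_t X_e(t)\le(C_e-\delta)x+m+\Gamma.\tag{7}
$$

### Step 2: Tables

In one frame, a node issues at most $c_nT$ cache grants and at most $T$ source grants, so the grants fit in the table. The cache grants for one object occupy at most $T$ consecutive positions, so they lie in different rows. Each row therefore respects the cache size and the read rate. It contains at most $\Gamma/N$ requests.

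The set of cached objects can change between two rows only where the run of grants for some object ends. There are at most $K$ such places, and $K-1$ further cuts at multiples of $m$. Hence $J\le2K$. Each block causes at most $\rho$ admissions, and none occurs before frame 2. This proves the second bound in (6).

Since $|b|\le m$ and $J/T\le2/m$, the vectors (4) have maximum norm at most 1. They sum to zero and have dimension $L+1$. The Steinitz lemma bounds the error at block boundaries, and a partial block adds at most one more unit in each coordinate. Thus, for the first $x$ rows of a reordered table,
$$
\begin{aligned}
\big|\#\{\text{block starts}\}-xJ/T\big|&\le L+2,\\
\big|\#\{\text{requests whose routes contain }e\}-x\ell_e/T\big|&\le(L+2)m\Gamma/N.
\end{aligned}\tag{8}
$$
Both errors vanish at frame boundaries. For an arbitrary interval of slots, we therefore pay each error at most twice per node.

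Put $\sigma_0=2N\rho(L+2)$. By (8), the number of fetched packets produced in any $x$ consecutive slots is at most
$$
N\rho\big(2x/m+2(L+2)\big)=\delta x+\sigma_0.\tag{9}
$$

For user packets, let $\phi_e(t)=\sum_{\tau<t}X_e(\tau)-(C_e-\delta)t$ at multiples of $T$, and interpolate linearly between them. We claim that $\phi_e(t')-\phi_e(t)\le m+\Gamma$ for all $t\le t'$.

If $t$ and $t'$ lie in the same frame, the difference is a fraction of the increment over that frame, and (7) applies. Otherwise, bound $\phi_e(t')$ above by its value at one end of its frame, and bound $\phi_e(t)$ below in the same way. These two ends occur in the right order, so (7) applies again.

Now sum (8) over the nodes. In any $x$ consecutive slots, the number of user Data Packets produced whose routes contain $e$ is at most
$$
(C_e-\delta)x+\sigma_1,\qquad \sigma_1=m+\Gamma+2(L+2)\Gamma m.\tag{10}
$$

### Step 3: Fetches arrive in time

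Call a slot *busy* if, after production, some fetched packet has not reached its destination. Fetched packets have priority, so at least one of them makes a hop in every busy slot.

Consider the first $x$ slots of a maximal run of busy slots. Every fetched packet that moves in these slots was produced in them, and it makes fewer than $N$ hops. By (9),
$$x\le N(\delta x+\sigma_0)\le x/2+N\sigma_0.$$
Hence $x\le2N\sigma_0=F$. A packet produced in slot $t_0-F$ therefore arrives by the start of slot $t_0$, as required.

Since $F+N\le T$, every fetch is issued after its table has been computed. Every granted Interest also reaches its server before that table is executed. So the algorithm obeys rules 1–4.

A fetched packet exists for $F$ slots, and $\delta F\le\sigma_0$. By (9), at most $2\sigma_0$ fetched packets exist at any time. Likewise, at most $\delta x+2\sigma_0$ of them use a given link in $x$ consecutive slots.

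### Step 4: Buffers

Let $D_h$ be the supremum, over the starts of all slots, of the number of undelivered user Data Packets that have made fewer than $h$ hops. Thus $D_0=0$.

Fix $h\ge1$, a link $e$ and a slot $t\geq1$. An *$h$-packet* is a user Data Packet that is waiting for $e$ and has made fewer than $h$ hops. Let $t'<t$ be the last slot in which $e$ did not spend its whole capacity on fetched packets and $h$-packets. Such a slot exists, since nothing is produced in slot 0. In slot $t'$, the link sent every waiting $h$-packet.

Consider an $h$-packet that is sent in slots $t'+1,\dots,t-1$, or that is waiting at the start of slot $t$. Either it was produced in slots $t',\dots,t-1$, or it was upstream of $e$ at the start of slot $t'$. In the second case it had then made fewer than $h-1$ hops. By (10), the number of these packets is at most
$$(C_e-\delta)(t-t')+\sigma_1+D_{h-1}.$$
By Step 3, the link sent at least $(C_e-\delta)(t-t'-1)-2\sigma_0$ of them. So at most $D_{h-1}+\sigma$ remain, where
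$$\sigma=\sigma_1+2\sigma_0+\rho\le3(L+2)\Gamma m.$$

Summing over links gives $D_h\le L(D_{h-1}+\sigma)$. Since $L\ge2$, this yields $D_H\le2\sigma L^H$. Every undelivered packet has made fewer than $H$ hops. Adding the newly produced packets and the fetched packets,
$$
D(t)\le2\sigma L^H+\Gamma+2\sigma_0\le\kappa m .
$$
This proves the first bound in (6).

A granted request is answered within $3T$ slots, and at most $\Gamma$ requests are granted per slot. Hence
$$
U(t)\le|\mathbf Q(t)|+3\Gamma Km+\kappa m.\tag{11}
$$

### Step 5: Drift

Let
$$R(t)=\sum_{n,k}w_n^kS_n^k-\sum_eZ_eX_e$$
be the total value of the requests granted in slot $t$. Let $y$ be a route flow that satisfies the two cache constraints in (2), and whose source routes bring at most $\rho$ to each node. Then
$$
R(t)\ge\sum_py_p\,\mathrm{value}(p).\tag{12}
$$
Indeed, a route for $k$ that ends at $n$ has value at most $\psi_n^k$. Taking the $c_n$ largest positive potentials maximizes $\sum_ky_n^k\psi_n^k$ under the cache constraints. The source grant does the same for the source routes.

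Define
$$\varphi(z)=\int_0^z\min\{(z'-\Gamma)^+,m\}\,dz',\qquad
\Phi=\sum_{n,k}\varphi(Q_n^k)+\tfrac12\sum_eZ_e^2 .$$
Write $\Delta$ for a one-slot increment and $\mathbb E_t$ for expectation given the state at time $t$. The derivative $\varphi'$ is 1-Lipschitz. Also $\sum_{n,k}(A_n^k-S_n^k)^2\le|\mathbf A|^2+\Gamma^2$, and $|X_e-C_e+\delta|\le\Gamma$. Hence (3) gives
$$
\mathbb E_t[\Delta\Phi]\le B+\langle\mathbf w,\boldsymbol\lambda\rangle-R(t)-\sum_eZ_e(C_e-\delta).\tag{13}
$$

Take a route flow for $(1+\epsilon)\boldsymbol\lambda$. Its total rate is at most $\rho$, so it satisfies the truncated constraints. Divide it by $1+\epsilon$. The load on $e$ is now at most $C_e/(1+\epsilon)\le C_e-\epsilon/2$.

Add rate $\epsilon/4$ on a source route from a queue of largest weight $w_{\max}$. Since $m\ge8B/\epsilon$, we have $\delta\le\epsilon/4$, so all link loads are at most $C_e-\delta$. The total rate is at most $a+1/4\le\rho$. Thus (12) applies, and (13) becomes
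$$
\mathbb E_t[\Delta\Phi]\le B-\tfrac\epsilon4w_{\max}.\tag{14}
$$

If $w_{\max}=m$, the right side of (14) is at most $-B$. Otherwise every $\varphi(Q_n^k)$ is at most $m^2/2$. Since $Z_e\le2m$, we then have
$$\Phi\le\Phi_0:=(NK/2+2L)m^2.$$

Next, $|\Delta\Phi|\le m(|\mathbf A|+\Gamma)+2L\Gamma m$. Therefore
$$\mathbb E_t[(\Delta\Phi)^2]\le4(L+1)^2\Gamma^2m^2\le8(L+1)Bm^2.$$
Using $\Delta(\Phi^2)=2\Phi\,\Delta\Phi+(\Delta\Phi)^2$, we obtain in both cases
$$
\mathbb E_t[\Delta(\Phi^2)]\le-2B\Phi+4B\Phi_0+8(L+1)Bm^2.\tag{15}
$$
Summing over time gives
$$
\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E[\Phi(\tau)]\le2\Phi_0+4(L+1)m^2\le(NK+10L)m^2.\tag{16}
$$

By convexity, $\varphi(z)\ge m(z-\Gamma-m/2)$, so $|\mathbf Q|\le NKm+\Phi/m$. The mean of $|\mathbf Q|$ is therefore at most $(2NK+10L)m$. Together with (11), this proves (5).

Finally, $(\mathbf Q,\mathbf Z)$ is a countable Markov chain. The prices are bounded multiples of $1/m$, so $\Phi$ has finite sublevel sets. We use the following form of Foster's criterion [20]. Suppose that $\mathbb E_t[\Delta V]\le b-f$, where $V,f\ge0$ and $f$ has finite sublevel sets. Then, from any initial state, the chain almost surely enters a positive recurrent class on which the stationary mean of $f$ is at most $b$.

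Apply this to (15) and use the ergodic theorem. It follows that (16), and hence (5), holds almost surely without the expectation, from any initial VIP counts. ∎

## Appendix C: Proof of Corollary 1

The region $\Lambda$ is a down-closed polytope with nonempty interior in the nonnegative orthant. Thus $\epsilon(\cdot)$ is continuous. Almost surely, $\hat\epsilon\in[0.9\epsilon,1.1\epsilon]$ from some time on.

A reset after that time gives $m\in[29B/\epsilon,\,37B/\epsilon]$, which passes every later test. So there are finitely many resets. The final value passes the test, and hence lies in $[8B/\epsilon,\,72B/\epsilon]$.

Each suspension ends in finite time, because the remaining tables are finite and the links never idle while packets wait. Each restart is a stopping time. For every restart with $m\ge8B/\epsilon$, consider the process that keeps this $m$ forever. By Appendix B, it satisfies the claimed bounds almost surely. There are countably many restarts, counting time 0 as one, and the actual process coincides with the last of these processes. ∎

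## Appendix D: Proof of Theorem 3

Put
$$
W=6H(LH+2)\Gamma m,\qquad G=HW,\qquad K'=\max\{K,G\},\qquad T=K'm .
$$
We modify Algorithm 1 in three ways.

- A frame has $T$ active slots followed by $G$ idle slots. In idle slots, no grants are issued and no table rows are executed.
- In (4), we use one coordinate for each pair $(e,h)$. It counts the requests whose Data Packets use $e$ as their $h$th hop. Accordingly, $LH+2$ replaces $L+2$ in $\sigma_0$ and $F$.
- A user Data Packet produced in slot $t$ is *released* for its $h$th hop in slot $t+(h-1)W$. Each link sends fetched packets first, and then released packets in order of release time.

Each table has at most $K+K'\le2K'$ blocks. Hence (7)–(9), Step 3 and the admission bound remain valid, with the new constants. The load bound in (8) now holds for each pair $(e,h)$.

**Buffers.** We claim that a packet released in slot $\tau$ is sent before slot $\tau+W$. Suppose not, and take a violation with $\tau$ minimal, at a link $e$. By minimality, every packet with release time at most $\tau$ is present at its link when it is released.

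Let $s$ be the first slot of the frame in which the offending packet was produced. Since $G=HW$, all user packets from earlier frames were delivered before slot $s$. Let $t'$ be the last slot in $[s,\tau-1]$ in which $e$ had unused capacity, or put $t'=s-1$ if there is none. Put $x=\tau-t'$.

During slots $t'+1,\dots,\tau+W-1$, the link spends its whole capacity on fetched packets and on packets released in $(t',\tau]$. It therefore sends at least
$$(C_e-\delta)(x+W-1)-2\sigma_0$$
packets of the second kind.

For each $h$, the packets released in $(t',\tau]$ for their $h$th hop were produced in at most $\min\{x,T\}$ consecutive active slots of this frame. Sum (8) over $h$ and over the nodes, and apply (7) to the frame's total load. The number of released packets is at most
$$
(C_e-\delta)x+m+\Gamma+2H(LH+2)\Gamma m .
$$
Since $C_e-\delta\ge1/2$, it follows that
$$(W-1)/2\le m+\Gamma+2\sigma_0+2H(LH+2)\Gamma m.$$
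This contradicts the choice of $W$.

Every user Data Packet is thus delivered within $HW$ slots, and $D(t)\le\Gamma HW+2\sigma_0$.

**Backlog.** In an active slot, (14) holds. In an idle slot, (13) gives $\mathbb E_t[\Delta\Phi]\le B+ma$.

Let $\theta(t)\ge0$ be the periodic function that is zero at the start of each frame, rises linearly during the active slots, and falls by $ma+2B$ in each idle slot. Since $ma+2B\le2ma$ and $T\ge Gm$, it rises by at most $2a\le B/2$ per active slot. Also $\theta\le2Gma$.

Put $\tilde\Phi=\Phi+\theta$. Its drift is at most $-B/2$, except in active slots with $w_{\max}<m$. In those slots the drift is at most $3B/2$, and $\tilde\Phi\le\Phi_0+2Gma$. Furthermore, $\mathbb E_t[(\Delta\tilde\Phi)^2]\le8(L+2)Bm^2$. As in (15),
$$
\mathbb E_t[\Delta(\tilde\Phi^2)]\le-B\tilde\Phi+4B(\Phi_0+2Gma)+8(L+2)Bm^2 .
$$
Summing over time and using $|\mathbf Q|\le NKm+\tilde\Phi/m$, the mean of $|\mathbf Q|$ is at most $(3NK+16L+16)m+8Ga$.

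At most $3\Gamma T$ granted requests are unanswered, and at most $\Gamma HW$ are in transit. Since $W/m$ and $G/m$ are bounded by polynomials in $N$ and $a$, the theorem follows. ∎

## Appendix E: Proof of Theorem 4

Four links carry data into $u_1$ and $u_2$. Call a slot on one of these links *useful* if it carries the last hop of a Data Packet that satisfies a user request, and *wasted* otherwise. Let $\omega(t)$ be the number of wasted link slots before time $t$. Each satisfied request accounts for exactly one useful link slot, so
$$
\mathbb E[\omega(t)]\le4\epsilon t+o(t).\tag{17}
$$

A Data Packet that enters $v$ comes from some $u_i$, which produces no packets. Its preceding hop, into $u_i$, was not its last, and so occupied a wasted link slot. Distinct entries correspond to distinct wasted link slots. By rule 4,
$$
I(t)\le\#\{\text{entries into }v\text{ before }t\}\le\omega(t).\tag{18}
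$$
This gives $\limsup_t\mathbb E[I(t)]/t\le4\epsilon$.

**Part (i).** Let $M(t)$ be the number of packets that the cache at $v$ produces for user requests before time $t$. The two links from $v$ have at least $2t-\omega(t)$ useful slots. Each carries a packet that was produced at $v$ or that entered $v$. Hence
$$M(t)\ge2t-2\omega(t).$$

Put $x=\lfloor K/(16\iota)\rfloor$ and $\mu=4x/K$. Then $x\ge K/(32\iota)$ and $4\le\mu\le1/(4\iota)$.

During slots $t,\dots,t+x-1$, the cache holds at most $c+I(t+x)-I(t)$ different objects. Each packet that it produces for a user answers either a request pending at time $t$, or a request for one of these objects that arrives in the window.

Let $M_k$ be the number of requests for $k$ in the window. Its mean and variance are at most $\mu$, so $\mathbb E(M_k-\mu)^+\le\sqrt\mu/2$. For any set $\mathcal S$ of objects, even one that depends on the arrivals,
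$$\sum_{k\in\mathcal S}M_k\le\mu|\mathcal S|+\sum_{k\in\mathcal K}(M_k-\mu)^+.$$
Therefore
$$
\mathbb E[M(t+x)-M(t)]\le\mathbb E[U(t)]+\mu\big(c+\mathbb E[I(t+x)-I(t)]\big)+K\sqrt\mu/2 .
$$
Average over $t$, and use (17) and the bound on the admission rate. This gives
$$
\liminf_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E[U(\tau)]\ge2x-8\epsilon x-\mu c-\mu\iota x-\frac{2x}{\sqrt\mu}.
$$
The four subtracted terms are at most $x/8$, $x/4$, $x/4$ and $x$, respectively. The right side is thus at least
$$3x/8\ge3K/(256\iota)\ge K/(100\iota).$$
The choice $\iota=4\epsilon$ is always allowed, and gives $K/(400\epsilon)$.

**Part (ii).** Cut the first $t$ slots at each admission. This yields at most $I(t)+1$ periods. In each period the cache holds at most one object, so for some $i$ it produces no object of $\mathcal K_i$.

Every useful slot on the link from $v$ to $u_i$ in that period must carry a packet that was in the buffer at the start of the period, or that entered $v$ during it. The length of the period is therefore at most $b$, plus its number of entries into $v$, plus its number of wasted link slots. Summing over the periods and using (18),
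$$
t\le b(I(t)+1)+2\omega(t)\le(b+2)\omega(t)+b .
$$
Taking expectations and letting $t\to\infty$, (17) gives $1\le4\epsilon(b+2)$.

**The last assertion.** Suppose that nothing is dropped and the mean backlog is finite. The backlog falls by at most 4 per slot. If $\mathbb E[U(t)]\ge\beta t$ for some $\beta>0$ and infinitely many $t$, then $\sum_{\tau<2t}\mathbb E[U(\tau)]=\Omega(t^2)$ along these times. This contradicts finiteness, so $\mathbb E[U(t)]=o(t)$. The expected number of satisfied requests is then $4t/(1+\epsilon)-o(t)\ge4(1-\epsilon)t-o(t)$. ∎

## Appendix F: Proof of Theorem 5

Steps 1–4 of Appendix B hold for every arrival sequence. They give (6) and (11).

If $Y_n^k>m/2$, then $\gamma_n^k=0$, because $g_n^k$ is 1-Lipschitz. Hence $Y_n^k\le m/2+a<m$ at all times. Requests are therefore accepted only when $w_n^k<m$, which gives
$$Q_n^k\le\Gamma+m+a\le2m.$$
The bound on $U(t)$ now follows from (11).

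Let $\Psi=\Phi+\frac12\sum_{n,k}(Y_n^k)^2$. The second-order terms of the new counters contribute at most $(N+1)a^2/2\le B$ to the drift. Omitting the indices $n,k$, the computation behind (13) gives
$$
\mathbb E_t[\Delta\Psi]-\frac m2\sum g(\gamma)
\le2B+\sum(w-Y)\,\mathbb E_t[\alpha]+\sum\Big(Y\gamma-\frac m2g(\gamma)\Big)-R(t)-\sum_eZ_e(C_e-\delta).
$$

Let $\boldsymbol\alpha^*$ attain $g^*$, and put $\boldsymbol\beta=(1-\delta)\boldsymbol\alpha^*$. We compare each decision with $\boldsymbol\beta$.

- Since $0\le\boldsymbol\beta\le\boldsymbol\lambda$, the acceptance rule gives $\sum(w-Y)\mathbb E_t[\alpha]\le\sum(w-Y)\beta$.
- Since $|\boldsymbol\beta|\le a$, the choice of $\gamma$ gives $\sum(Y\gamma-\frac m2g(\gamma))\le\sum(Y\beta-\frac m2g(\beta))$.
- The vector $\boldsymbol\beta$ has a route flow with link loads at most $(1-\delta)C_e\le C_e-\delta$. By (12), $R(t)\ge\langle\mathbf w,\boldsymbol\beta\rangle-\sum_eZ_e(C_e-\delta)$.

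Combining these and using the Lipschitz property,
$$
\mathbb E_t[\Delta\Psi]-\frac m2\sum g(\gamma)\le2B-\frac m2\sum g(\beta)\le2B-\frac m2(g^*-\delta a).
$$
Sum over time and apply Jensen's inequality. Since $\delta a\le B/m$, the time averages $\bar\gamma_n^k(t)$ of $\mathbb E[\gamma_n^k]$ satisfy
$$\sum_{n,k} g_n^k(\bar\gamma_n^k(t))\ge g^*-5B/m.$$
Both $Y_n^k$ and $U$ are bounded, so $\bar\alpha_n^k(t)\ge\bar\gamma_n^k(t)-O(1/t)$. The utilities are nondecreasing and Lipschitz, which completes the proof. ∎
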